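# The Precision–Density Law for Inferring Arrival Order in Preferential Attachment Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A snapshot of a growing network does not determine the order in which its nodes arrived, but an estimator may order a fraction $\varepsilon$ of the node pairs and abstain on the rest. Sreedharan, Magner, Grama and Szpankowski posed the problem of finding the best precision as a function of this density. We solve it, up to constants in the exponent, for affine preferential attachment with a fixed number $m\ge2$ of edges per node and degrees updated after every edge. In the Barabási–Albert case, the least expected fraction of wrong pairs is $\exp(-\Theta(\varepsilon^{-(m^2-1)/(4m)}))$, for all densities down to order $n^{-2/(m+1)}$. The largest number of pairs that can be ordered, with high probability, without any mistake is $\Theta(n^2/(\log n)^{4m/(m^2-1)})$. If instead $m\sim\lambda\log\log n$, the largest such fraction of pairs tends to $e^{-4/\lambda}$. A polynomial-time estimator attains these rates. It rests on an inequality valid for every partial order, by which one random linear extension yields exponentially reliable confidence intervals for an independent one.

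## Introduction

Many networks are observed only after they have grown. The order in which proteins, patients or accounts joined must then be inferred from structure. Often no ground truth exists against which to check the answer, so it matters which conclusions can be trusted.

Sreedharan, Magner, Grama and Szpankowski [1] formalized this question. Their estimators return a partial order. Its *density* is the fraction of pairs that it compares, and its *precision* is the expected fraction of those comparisons that are right. For preferential attachment graphs they found an obstruction at each end of the optimal precision–density curve. Total orders make $\Theta(n^2)$ mistakes, and the *perfect pairs*, whose order is logically forced, number only $o(n^2)$. In between, they bounded the curve numerically by a linear program, and proved that their PEELING estimator has precision and density bounded away from zero.

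**Our contributions.** For fixed $m\ge2$, we show that the optimal error is a stretched exponential in $1/\varepsilon$, and we identify the exponent. The result covers every affine attachment rule with sequentially updated degrees, and all densities from one down to the scale of the perfect pairs. We also determine the order of the number of pairs that can be ranked with no mistake. It is within a polylogarithmic factor of all pairs, and exceeds the number of perfect pairs by a power of $n$. The rates are attained by a new estimator, BRACKETING. We prove that estimators which sort nodes into bins, as PEELING does, cannot attain them. Our main tools apply to every directed acyclic graph (DAG).

**Prior works.** The formulation and the reduction to linear extensions come from [1] and its precursor [2]. Young et al. [3] study recoverability numerically, and Cantwell and Moore [4] approximate arrival-time marginals by belief propagation. For trees, Crane and Xu [5] construct confidence sets from the posterior on histories. Briend et al. [6] and Bäumler et al. [7] give risk and tail bounds for arrival-time estimators, also for trees. Janson [8] and Janson and Lo [9] find the number of nodes reachable from the newest node in uniform and preferential attachment graphs, which identifies the scale of the perfect pairs. To our knowledge, the decay rate of the optimal error was not known for any $m\ge2$.

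The use of the FKG inequality for linear extensions is classical [10]. Aires [11, inequality (7)] uses it to bound covariances over a subset of a poset by an explicit sum over the whole poset. Our Lemma 3.1 is an exponential-moment counterpart of that step. Turning confidence intervals into a partial order is a known device in ranking [12].

## Results

Fix $\chi\in(0,1]$ and an integer $m\ge2$. Vertex 1 has $m$ loops. Each later vertex sends $m$ edges to earlier vertices, one at a time. An edge selects $w$ with probability proportional to the current *weight*

$$\chi+\gamma\cdot\mathrm{indeg}(w),\qquad \gamma=(1-\chi)/m .$$

The total weight after $t$ arrivals is $t$. For $\chi=1/2$, weight is proportional to degree. This is the Barabási–Albert model $\mathcal{PA}(n,m)$, in the version for which the posterior is derived in [1, Supplementary Lemma 3.1]. The case $\chi=1$ is uniform attachment.

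Let $G$ be the undirected multigraph at time $n$. We observe $H=\pi(G)$, where $\pi$ is a uniformly random relabeling. An estimator, possibly randomized, returns a strict partial order $\sigma$ on the vertices. Let $K(\sigma)$ be its number of comparable pairs, and $\mathrm{Err}(\sigma)$ the number of those that contradict the arrival order. Its density and precision are

$$\delta(\sigma)=K(\sigma)\Big/\binom n2,\qquad \theta=1-\mathbb E\big[\mathrm{Err}(\sigma)/K(\sigma)\big].$$

As in [1], $\theta_*(\varepsilon)$ is the maximum precision among estimators with density at least $\varepsilon$ on every input. Set

$$b=(m-1)\chi,\qquad a=b+1,\qquad \alpha=\frac{ab}{a+b}.$$

For $\mathcal{PA}(n,m)$ we have $a=(m+1)/2$ and $\alpha=(m^2-1)/(4m)$.

**The optimal curve.**

**Theorem 1.** *There is $C=C(\chi)$ such that, whenever $m\ge2$ and $(m^C/n)^{1/a}\le\varepsilon\le1$,*

$$\exp\big(-C(\varepsilon^{-\alpha}+\log m)\big)\ \le\ 1-\theta_*(\varepsilon)\ \le\ \exp\big(-m^{-C}\varepsilon^{-\alpha}\big).$$

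*The upper bound is attained in expected time $O(n^3\log n)$.*

For fixed $m$, therefore, $1-\theta_*(\varepsilon)=\exp(-\Theta(\varepsilon^{-\alpha}))$ uniformly over this range. The lower end of the range is the scale of the perfect pairs, whose expected density is $O((m/n)^{1/a})$ by Lemma 4.2.

**Inference without mistakes.**

**Theorem 2.** *There is $C=C(\chi)$ such that the following hold for $m\ge2$ and $n\ge m^C$.*

*(a) With probability at least $1-5/n$, BRACKETING with $k=\lceil4m\log n\rceil$ and $h=1/m$ makes no mistake and has density at least $(m^C\log n)^{-1/\alpha}$.*

*(b) Every estimator satisfies $\mathbb E[\delta(\sigma)\mathbf 1\{\mathrm{Err}(\sigma)=0\}]\le(C/\log n)^{1/\alpha}$.*

In $\mathcal{PA}(n,3)$, for example, the optimal number of pairs ordered without error is $\Theta(n^2/\log^{3/2}n)$. The expected number of perfect pairs is only $O(n^{3/2})$.

**Corollary.** *Suppose also that $m/\log\log n\to\lambda\in[0,\infty]$ as $n\to\infty$. The supremum of the densities attainable without any mistake, with probability tending to one, is $\exp(-2/(\chi\lambda))$.*

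Indeed, if $\lambda>0$ then $\alpha\sim\chi m/2$ and $m^{C/\alpha}\to1$, so both bounds of Theorem 2 tend to this value. If $\lambda=0$, the bound in (b) tends to zero. In this range of $m$, almost all pairs can thus be ordered without error exactly when $m/\log\log n\to\infty$.

**Guarantees for an arbitrary DAG.** Write $u\preceq v$ if $u=v$ or there is a directed path from $v$ to $u$. The *future* of $u$ is $U(u)=\{w:w\succeq u\}$, and the *past* of $v$ is $D(v)=\{w:w\preceq v\}$.

Draw a uniform linear extension of $\preceq$. Independently, let $\xi_1<\dots<\xi_n$ be the order statistics of $n$ independent uniform variables on $(0,1)$. Put $Z_v=\log\xi_t$ if $v$ has position $t$, and call $Z$ a *random history* of the DAG. For $h\ge0$ define

$$\Delta_{u,v}(z,h)=\sum_{w\in U(u)}(z+h-Z_w)_++\sum_{w\in D(v)}(Z_w-z+h)_+,$$

$$I_h(u,v)=\inf_{z\le-h}\mathbb E\,\Delta_{u,v}(z,h).$$

Let $Z'$ be an independent random history and $k\ge1$ an integer. Let $Z_v^+$ be the $k$th smallest value of $Z'$ on $U(v)$, and $Z_v^-$ the $k$th largest value of $Z'$ on $D(v)$. If the relevant set has fewer than $k$ elements, use $+\infty$ and $-\infty$ respectively.

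**Theorem 3.** *For every finite DAG and every $h>0$:*

*(a) If $u\not\preceq v$, then*

$$e^{-(1+1/h)I_h(u,v)}\le\Pr[Z_v<Z_u]\le2e^{-I_0(u,v)/2}.$$

*(b) For every vertex $v$,*

$$\Pr\big[Z_v\notin[Z_v^--2h,\ Z_v^++2h]\big]\le4e^{-hk/2}.$$

BRACKETING orders two vertices when their intervals in (b) are disjoint. Certifying an error probability of $e^{-L}$ by counting reversals among sampled histories would take about $e^L$ samples. Part (b) uses one.

**The limits of binning.** A *linear binning* partitions the vertices into a sequence of bins and compares exactly the pairs lying in different bins. PEELING and PEELING+ in [1] have this form, as does any estimator obtained from them by merging consecutive bins.

**Theorem 4.** *Fix $m\ge2$ and $\chi$. There is $C=C(m,\chi)$ such that, for each $\varepsilon\in(0,1/2]$ and all sufficiently large $n$, every linear binning estimator of density at least $\varepsilon$ has*

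$$1-\theta\ge\varepsilon\exp\big(-C\sqrt{\log(1/\varepsilon)}\big).$$

## Discussion

A snapshot holds far more reliable temporal information than its perfect pairs suggest. Two nodes need not be joined by a directed path for their order to be nearly certain. It suffices that many nodes in the future of one appear to precede many nodes in the past of the other.

Several questions remain. We do not determine the constant in the exponent of Theorem 1, and our bounds on it differ by a power of $m$. We do not know whether near-linear time suffices. Theorems 1, 2 and 4 exclude trees and the variant in which a node makes its $m$ choices independently. Theorem 3 applies to any other growth model whose posterior is uniform on the linear extensions of a known DAG.

## Methods

**The BRACKETING estimator.** The parameters are an integer $k$ and a margin $h>0$.

1. Recover the edge directions by peeling [1]: repeatedly delete a loopless vertex of degree $m$, directing its remaining edges away from it.
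2. Sample a random history $Z'$ of the resulting DAG.
3. Compute $Z_v^-$ and $Z_v^+$ for every $v$.
4. Declare $u<_\sigma v$ if $Z_u^++4h<Z_v^-$.

Since $Z_v^-\le Z'_v\le Z_v^+$, the output is a strict partial order. Huber's algorithm [13] samples an exactly uniform linear extension in expected time $O(n^3\log n)$. The other steps take $O(mn^2)$ operations, counting real arithmetic at unit cost.

**Origin of the exponent.** The following heuristic guides the proofs. By time $\tau$, the future of vertex $i$ has about $(\tau/i)^a$ members. The past of vertex $j$ has about $(j/\tau)^b$ members later than $\tau$. To reverse $i$ and $j$ across time $\tau$, all of these vertices must move, and each costs a constant factor in probability. The cheapest $\tau$ makes both counts $(j/i)^\alpha$. A fraction $\varepsilon$ of all pairs have $j/i\ge1/\varepsilon$, which suggests an error of $\exp(-\varepsilon^{-\alpha})$. Complete proofs are in the Supplementary Material.

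---

# Supplementary Material

## 1 Conventions

The letter $C$ denotes a large constant that depends only on $\chi$ and may change between occurrences. Since $m\ge2$, a factor $m^C$ absorbs constants, and the assumption $n\ge m^C$ makes $n$ large. We write $\|\cdot\|_p$ for the $L^p$ norm and put $\nu=\alpha/a=b/(2b+1)$. We use the following facts without comment:

$$\frac1\alpha=\frac1a+\frac1b,\quad a=m(\chi+\gamma),\quad \frac{\chi m}2\le b<a\le m,$$

$$\frac{\chi m}4\le\alpha\le\frac m2,\quad \frac ba\ge\frac\chi2,\quad \nu\ge\frac\chi3,\quad 1-\frac1m\ge4^{-1/m}.$$

For a set $A$, $U(A)$ and $D(A)$ are the unions of the futures and pasts of its members. Outside Section 3, $h=1/m$.

## 2 Properties of the Model

The first lemma is proved in [1] for $\chi=1/2$.

**Lemma 2.1.** *The graph $H$ determines the edge directions. Given $H$, the arrival order is a uniform linear extension of the resulting DAG.*

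*Proof.* During peeling, each remaining loopless vertex retains its $m$ outgoing edges. It has degree $m$ exactly when it has no remaining incoming edge. By induction, peeling finds the true directions.

The feasible arrival orders are the linear extensions. Let $d_w$ be the number of non-loop edges into $w$, and $c_{vw}$ the number of edges from $v$ to $w$. Put $\omega_w=1$ for the vertex with loops and $\omega_w=\chi$ for the others. Under any linear extension, the labeled graph has probability

$$\prod_{v\text{ loopless}}\frac{m!}{\prod_wc_{vw}!}\cdot\frac{\prod_w\prod_{r=0}^{d_w-1}(\omega_w+r\gamma)}{\prod_{t=1}^{n-1}\prod_{r=0}^{m-1}(t+r\gamma)}.$$

This does not depend on the extension. ∎

Give the $t$th arrival the value $Z_t=\log\xi_t$, with $\xi$ independent of the graph. Given $H$, these values form a random history. The binomial Chernoff bound gives

$$\Pr\big[|Z_t-\log(t/n)|>h\big]\le e^{-t(e^h-1-h)}+e^{-t(e^{-h}-1+h)}\le2e^{-th^2/3}.\tag{1}$$

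Part (ii) of the next lemma is the Pólya urn representation of [14], for our initial graph.

**Lemma 2.2.** *(i) Suppose $S\subseteq[t]$ has weight $W$ at time $t$. Given the process so far, vertex $t+1$ sends on average $mW/t$ edges to $S$, and sends none with probability at most $e^{-mW/(t+1)}$.*

*(ii) Let $w\ge2$, and let $\mathcal F_w$ record which edges end at each vertex of $(w,n]$. Given $\mathcal F_w$, specify $Y$ edges from $(w,n]$ to $[w]$. The number of them ending at $w$ is $\mathrm{Bin}(Y,\psi_w)$, where $\psi_w$ is independent of $\mathcal F_w$ and*

$$\mathbb E\psi_w=\chi/w,\qquad \mathbb E\psi_w^r\le r!/w^r.$$

*Proof.* (i) During the $m$ choices, the share of the weight held by $S$ is a martingale. It is always at least $W/(t+1)$.

(ii) Generate an edge from $t$ by visiting $w=t-1,t-2,\dots$ in turn, deciding at each step between $w$ and $[w-1]$. The decisions at $w$ are successive draws from a Pólya urn with initial weights $(\chi,w-\chi)$ and reinforcement $\gamma$. Different urns can be run independently. By de Finetti's theorem, the draws at $w$ are independent coin flips given their bias $\psi_w$, and

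$$\mathbb E\psi_w^r=\prod_{i=0}^{r-1}\frac{\chi+i\gamma}{w+i\gamma}\le\frac{r!}{w^r}.$$

Finally, $\mathcal F_w$ depends only on the urns above $w$. ∎

## 3 Random Histories of an Arbitrary DAG

The vector $X=(e^{Z_v})_v$ is uniform on the order polytope [15],

$$\mathcal O=\{x\in(0,1]^n:\ x_u\le x_v\text{ whenever }u\preceq v\}.$$

So $Z$ has density proportional to $\exp(\sum_vz_v)$ on $\Omega=\log\mathcal O$.

We use the continuous FKG inequality [16]: if a density $\varphi$ on a cube satisfies $\varphi(x\vee y)\varphi(x\wedge y)\ge\varphi(x)\varphi(y)$, then any two bounded, coordinatewise nonincreasing functions have nonnegative covariance.

For a vertex set $A$, let $N_A(z)=|\{w\in A:Z_w\le z\}|$ and $\bar N_A=|A|-N_A$. Denote their means by $\mu_A(z)$ and $\bar\mu_A(z)$.

**Lemma 3.1.** *For all real $z$ and $\lambda$, with oriented integrals,*

$$\log\mathbb Ee^{\lambda N_A(z)}\le\int_z^{z+\lambda}\mu_A(y)\,dy,\qquad \log\mathbb Ee^{\lambda\bar N_A(z)}\le\int_{z-\lambda}^z\bar\mu_A(y)\,dy.$$

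*Proof.* The second inequality follows from the first by replacing $\lambda$ with $-\lambda$ and adding $\lambda|A|$. The first is immediate for $z\ge0$, so let $s=e^z<1$.

Write $V$ for the vertex set, and $\mathbb E_{B,\lambda}$ for expectation after reweighting the law of $X$ by $e^{\lambda N_B(z)}$. The reweighted density is $\mathbf 1_{\mathcal O}$ times a product of one-variable functions. It satisfies the FKG condition because $\mathcal O$ is closed under $\vee$ and $\wedge$. Now

$$\mathbb E_{V,\lambda}N_A=\frac{\mathbb E_{A,\lambda}[N_Ae^{\lambda N_{V\setminus A}}]}{\mathbb E_{A,\lambda}[e^{\lambda N_{V\setminus A}}]},$$

and both counts are nonincreasing in $X$. Hence $\mathbb E_{A,\lambda}N_A\le\mathbb E_{V,\lambda}N_A$ for $\lambda\ge0$, and the reverse holds for $\lambda\le0$.

Under $\mathbb E_{V,\lambda}$, the coordinates are i.i.d. with density proportional to $e^{\lambda\mathbf 1\{x\le s\}}$, conditioned to lie in $\mathcal O$. Applying their common distribution function to every coordinate restores the uniform law on $\mathcal O$. Therefore

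$$\mathbb E_{V,\lambda}N_A(z)=\mu_A\Big(\log\frac{se^\lambda}{1-s+se^\lambda}\Big).$$

This is at most $\mu_A(z+\lambda)$ for $\lambda\ge0$, and at least $\mu_A(z+\lambda)$ for $\lambda\le0$. Since $\frac{d}{d\lambda}\log\mathbb Ee^{\lambda N_A}=\mathbb E_{A,\lambda}N_A$, integrating from $0$ to $\lambda$ proves the claim. ∎

**Lemma 3.2.** *Let $u\not\preceq v$, $h>0$ and $z\le-h$. There is an injection $T:\Omega\to\Omega\cap\{z_v<z_u\}$ such that, for measurable $S\subseteq\Omega$,*

$$\Pr[Z\in T(S)]\ge\mathbb E\big[\mathbf 1\{Z\in S\}\,e^{-(1+1/h)\Delta_{u,v}(z,h)}\big].$$

*It changes only coordinates that contribute a positive term to $\Delta_{u,v}(z,h)$.*

*Proof.* Define

$$f(y)=\begin{cases}z+he^{(y-z-h)/h},&y<z+h,\\ y,&y\ge z+h,\end{cases}\qquad g(y)=2z-f(2z-y).$$

Both maps are strictly increasing and continuously differentiable. They satisfy $g<z<f$ and

$$\min(y,z-h)\le g(y)\le y\le f(y)\le\max(y,z+h).$$

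The sets $U(u)$ and $D(v)$ are disjoint. Let $T$ apply $f$ on $U(u)$, $g$ on $D(v)$, and the identity elsewhere. If $w\preceq w'$, the map used at $w$ is pointwise at most the map used at $w'$. Also $z+h\le0$. Thus $T$ preserves $\Omega$, and it places $v$ before $u$.

The Jacobian of $T$ is $e^{-\Delta_{u,v}(z,h)/h}$. The sum of the coordinates falls by at most $\Delta_{u,v}(z,h)$. A change of variables gives the inequality. ∎

**Proof of Theorem 3.** (a) The lower bound follows from Lemma 3.2 with $S=\Omega$ and Jensen's inequality.

For the upper bound, put

$$\Phi(z)=\int_{-\infty}^z\mu_{U(u)}(y)\,dy,\qquad\Psi(z)=\int_z^\infty\bar\mu_{D(v)}(y)\,dy,$$

so that $\Phi(z)+\Psi(z)=\mathbb E\Delta_{u,v}(z,0)$. The event $Z_u>z$ is the event $N_{U(u)}(z)=0$. Letting $\lambda\to-\infty$ in Lemma 3.1 gives $\Pr[Z_u>z]\le e^{-\Phi(z)}$. Likewise $\Pr[Z_v\le z]\le e^{-\Psi(z)}$.

Both functions are continuous. We have $\Phi<\Psi$ near $-\infty$, and $\Phi(0)>0=\Psi(0)$. So they agree at some $z<0$, where each is at least $I_0(u,v)/2$. If $Z_v<Z_u$, then $Z_u>z$ or $Z_v\le z$, which proves the bound.

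(b) Let $A=U(v)$ and suppose $|A|\ge k$, since otherwise $Z_v^+=\infty$. Choose $z$ with $\mu_A(z)=k/2$. Lemma 3.1 with $\lambda=\pm h$ and Markov's inequality give

$$\Pr[Z_v^+\le z-h]=\Pr[N_A(z-h)\ge k]\le\exp\Big(-hk+\int_{z-h}^z\mu_A\Big)\le e^{-hk/2},$$

$$\Pr[Z_v>z+h]=\Pr[N_A(z+h)=0]\le\exp\Big(-\int_z^{z+h}\mu_A\Big)\le e^{-hk/2}.$$

Thus $\Pr[Z_v>Z_v^++2h]\le2e^{-hk/2}$.

For $A=D(v)$ with $|A|\ge k$, choose $z$ with $\bar\mu_A(z)=k/2$. In the same way, the second inequality of Lemma 3.1 bounds each of $\Pr[Z_v^->z+h]$ and $\Pr[Z_v\le z-h]$ by $e^{-hk/2}$. ∎

## 4 Infeasibility of Higher Precision

### 4.1 Loose pairs force mistakes

Fix $L\ge1$ and let $\mathcal Z=\{-h,-2h,\dots\}\cap[-L^2,0]$, so that $|\mathcal Z|\le mL^2$. Call a pair $(u,v)$ with $Z_u<Z_v$ *loose* if $u\not\preceq v$ and $m\Delta_{u,v}(z,2h)\le L$ for some $z\in\mathcal Z$. Otherwise call it *firm*. Each comparison made by $\sigma$ is wrong, loose or firm. Let $\mathrm{Lo}(\sigma)$ count the loose ones.

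**Lemma 4.1.** *For a fixed DAG, a fixed partial order $\sigma$ and a random history,*

$$\mathbb E\,\mathrm{Lo}\le mL^2e^{2L}\,\mathbb E\,\mathrm{Err},\qquad \mathbb E[\mathrm{Lo}\cdot\mathbf 1\{\mathrm{Err}=0\}]\le mL^3e^{2L}n.$$

*Proof.* Fix $u<_\sigma v$ with $u\not\preceq v$, and fix $z\in\mathcal Z$. Let $S$ be the event $m\Delta_{u,v}(z,2h)\le L$. On $S$ we have $(1+1/h)\Delta_{u,v}(z,h)\le2L$. Lemma 3.2 gives $\Pr[S]\le e^{2L}\Pr[Z_v<Z_u]$. Summing over $u,v,z$ proves the first bound.

Each coordinate changed by $T$ contributes at least $h$ to $\Delta_{u,v}(z,2h)$. On $S$, at most $L$ coordinates therefore change, and $T$ creates at most $Ln$ mistakes. Hence

$$\Pr[S,\ \mathrm{Err}=0]\le e^{2L}\Pr[Z_v<Z_u,\ \mathrm{Err}\le Ln].$$

Summed over $u<_\sigma v$, the probabilities on the right total at most $Ln$. Summing over $z$ finishes the proof. ∎

Conditioning on $H$ and on the estimator's internal randomness fixes $\sigma$. The first bound thus gives, for every estimator of positive density,

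$$\mathbb E\Big[\frac{\mathrm{Err}+\mathrm{Lo}}{K(\sigma)}\Big]\le(1+mL^2e^{2L})(1-\theta).\tag{2}$$

### 4.2 The number of firm pairs

We now name vertices by their arrival times. Put $U_i(x)=|U(i)\cap[1,x]|$ and $D_j(x)=|D(j)\cap[x,n]|$. Let $p=\lceil4/\chi\rceil$, so that $p\alpha\ge m$.

**Lemma 4.2.** *We have $\|U_i(x)\|_p\le C(x/i)^a$ for $x>0$, and $\|D_j(x)\|_p\le C(j/x)^b$ for $x\ge2$. For $i<j$, $\Pr[i\preceq j]\le mj^b/i^a$. In particular, the expected density of perfect pairs is at most $C(m/n)^{1/a}$.*

*Proof.* Let $F(y)=y(y+1)\cdots(y+p-1)$. Suppose $y>0$ receives a random increment $R\in[0,1]$ with mean at most $\kappa y$. Convexity and the identity $F(y+1)-F(y)=pF(y)/y$ give

$$\mathbb EF(y+R)\le(1+p\kappa)F(y).\tag{3}$$

Let $W_t$ be the weight of $U(i)\cap[t]$ at time $t$, so $W_i\le1$. If vertex $t+1$ sends $J$ edges to this set, the weight grows by

$$\gamma J+\chi\mathbf 1\{J\ge1\}\le\min\{1,(\chi+\gamma)J\}.$$

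By Lemma 2.2(i), (3) applies with $\kappa=a/t$. Since $1+pa/t\le(1+1/t)^{pa}$, we get $\mathbb EW_t^p\le p!\,(t/i)^{pa}$. The first claim follows from $U_i(t)\le W_t/\chi$. The same computation for the first moment gives

$$\Pr[i\preceq j]\le m\,\mathbb EW_{j-1}/(j-1)\le mj^b/i^a.$$

Summing $\min\{1,mn^b/i^a\}$ over $i$ and $j$ gives the density bound.

For the past of $j$, expose the vertices in decreasing order. If $d$ members lie in $(w,j]$, they send at most $md-(d-1)\le(m-1)(d+1)$ edges to $[w]$. By Lemma 2.2(ii), vertex $w\ge2$ joins the past with conditional probability at most $b(d+1)/w$. Applying (3) to $d+1$ gives $\mathbb ED_j(x)^p\le(p+1)!\,(j/x)^{pb}$. ∎

**Lemma 4.3.** *There are constants $C_1\ge1$ and $C$ such that the following hold for $n\ge m^C$.*

*(i) If $\max\{n^{\chi/3},ne^{1-L^2}\}\le i<j$, then*

$$\Pr[(i,j)\text{ is firm}]\le\big(C_1(j/i)^\alpha/L\big)^p+mj^b/i^a+n^{-2}.$$

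*(ii) If $C\log m\le L\le(n/m^2)^\nu$, the expected number of firm pairs is at most $(C/L)^{1/\alpha}\binom n2$.*

*Proof.* (i) Let $t_0=\lceil n^{\chi/4}\rceil$. Let $\mathcal A$ be the event that $|Z_t-\log(t/n)|\le h$ for all $t\ge t_0$. By (1), $\Pr[\mathcal A^c]\le n^{-2}$.

Choose $\tau_0\in[i,j]$ with $(\tau_0/i)^a=(j/\tau_0)^b$. This common value is $(j/i)^\alpha$. There is $z\in\mathcal Z$ such that $\tau=ne^z$ lies in $(e^{-2h}\tau_0,e^{-h}\tau_0]$. We have $t_0e^{3h}\le\tau$, so on $\mathcal A$ the vertices before $t_0$ contribute nothing to $\Delta_{i,j}(z,2h)$. Therefore, on $\mathcal A$,

$$\begin{aligned}\Delta_{i,j}(z,2h)&\le\sum_{t\in U(i)}\Big(\log\frac{\tau e^{3h}}t\Big)_++\sum_{t\in D(j)}\Big(\log\frac{te^{3h}}\tau\Big)_+\\&=\int_0^\infty\big[U_i(\tau e^{3h-y})+D_j(\tau e^{y-3h})\big]\,dy.\end{aligned}$$

Minkowski's inequality and Lemma 4.2 yield

$$\|m\Delta_{i,j}(z,2h)\mathbf 1_{\mathcal A}\|_p\le\frac{Cm}a\Big(\frac{\tau e^{3h}}i\Big)^a+\frac{Cm}b\Big(\frac{je^{3h}}\tau\Big)^b\le C_1(j/i)^\alpha.$$

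Apply Markov's inequality, and add the probabilities of $i\preceq j$ and of $\mathcal A^c$.

(ii) Put $\eta=(C_1/L)^{1/\alpha}$ and $x_j=\eta(j+n/m)$. The upper bound on $L$ gives $\eta^{-a}\le n/m^2$, so $x_j\ge n^{b/a}/m\ge n^{\chi/3}$. The lower bound on $L$ gives $x_j\ge nL^{-2/\chi}/m\ge ne^{1-L^2}$. Thus (i) applies whenever $x_j\le i<j$. Its first term is at most $(x_j/i)^{p\alpha}$, and its second satisfies

$$mj^b/i^a\le(m^2/n)\,\eta^{-a}(x_j/i)^a\le(x_j/i)^a.$$

The expected number of firm pairs is therefore at most

$$1+\sum_{j\le n}\int_0^\infty\min\{1,(x_j/y)^{p\alpha}+(x_j/y)^a\}\,dy\le1+\Big(1+\frac1{p\alpha-1}+\frac1b\Big)\sum_{j\le n}x_j.$$

This is at most $e^{C/m}\eta\binom n2$. The claim follows because $\alpha\le m$. ∎

### 4.3 Proofs of the impossibility results

**Proof of the lower bound in Theorem 1.** Take $L=C_2(\varepsilon^{-\alpha}+\log m)$ with $C_2$ large. The hypothesis says $\varepsilon^{-\alpha}\le(n/m^C)^\nu$, so Lemma 4.3(ii) applies when $C$ is large enough. The expected number of firm pairs is then at most

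$$2^{-1/\alpha}\varepsilon\binom n2\le\Big(1-\frac1m\Big)\varepsilon\binom n2.$$

Since $K(\sigma)\ge\varepsilon\binom n2$, the left side of (2) is at least $1/m$. Hence $1-\theta\ge1/(m+m^2L^2e^{2L})$, which gives the stated bound. ∎

**Proof of Theorem 2(b).** Take $L=\frac14\log n$. When $\mathrm{Err}=0$, every comparison is firm or loose. Lemmas 4.1 and 4.3(ii) give

$$\mathbb E[\delta(\sigma)\mathbf 1\{\mathrm{Err}=0\}]\le(C/L)^{1/\alpha}+mL^3n^{3/2}\Big/\binom n2.$$

The first term is at least $L^{-2/\chi}$, so for $n\ge m^C$ the second is at most $1/m$ times the first. Finally, $1+1/m\le e^{1/\alpha}$. ∎

**Proof of Theorem 4.** Here constants may depend on $m$. For each power of two $x\in[\varepsilon n/16,n/4]$, consider the two time windows

$$[x,\min(8x,n)]\qquad\text{and}\qquad[\max(n/4,n-8x),n].$$

There are $O(\log(1/\varepsilon))$ windows, and $j/i\le8$ within each. Take $L=C_2\sqrt{\log(1/\varepsilon)}$. For large $n$, Lemma 4.3(i) bounds the expected number of firm pairs in a window by $Cx^2/L^2$. If $C_2$ is large, then with probability at least $1/2$ every window contains at most $x^2/8$ firm pairs. Assume this event.

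Among unions $S$ of initial bins, choose one maximizing $y=\min(|S|,n-|S|)$. Some bin has at least $n-2y$ vertices, so $K(\sigma)\le2y(n-1)$. It follows that $y\ge\varepsilon n/4$ and $y^2\ge\varepsilon K(\sigma)/8$. Let $j=|S|$, and let $x$ be the power of two in $(y/4,y/2]$. The interval $(j-x,j+x]$ lies in one of the two windows for $x$.

Let $d$ members of $S$ arrive after time $j$. Then $d$ nonmembers arrive by time $j$, so $\mathrm{Err}\ge d^2$. If $d\le x/2$, then $\sigma$ makes at least $x^2/4$ correct comparisons between $(j-x,j]$ and $(j,j+x]$, and at least $x^2/8$ of them are loose. For every value of $d$, therefore,

$$\mathrm{Err}+\mathrm{Lo}\ge x^2/8\ge\varepsilon K(\sigma)/1024.$$

Now (2) gives $\varepsilon/2048\le(1+mL^2e^{2L})(1-\theta)$. ∎

## 5 The Estimator and Its Properties

Theorem 3(b) controls the mistakes of BRACKETING, so it remains to bound its density. Theorem 1 requires a bound that fails only with exponentially small probability. To obtain one, we study the joint future and joint past of $k$ vertices.

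### 5.1 Growth of futures and pasts

**Lemma 5.1.** *Let $k\ge2/\chi$ and $A\subseteq[t]$ with $|A|=k$. If $t(m^Ck)^{1/a}+Ck^2\le\tau\le n$, then*

$$\Pr\big[|U(A)\cap[\tau]|<k^2\big]\le(2m)^{-k}.$$

*Proof.* Continue the growth process indefinitely. Put $N=k^2$, $q=\chi k/2\ge1$ and $T_0=t$. Let $T_{i+1}$ be the first vertex after $T_i$ that sends an edge to $A\cup\{T_1,\dots,T_i\}$. From time $T_i$ on, this set has weight at least

$$\chi k+(\chi+\gamma)i\ge a(i+2q)/m.$$

By Lemma 2.2(i), given the process up to $T_i$ and for real $x\ge T_i+1$,

$$\Pr[T_{i+1}>x]\le\exp\Big(-a(i+2q)\sum_{w=T_i+1}^{\lfloor x\rfloor}\frac1w\Big)\le\Big(\frac{T_i+1}x\Big)^{a(i+2q)}.$$

So $R_i=T_{i+1}/(T_i+1)$ has conditional moment $\mathbb ER_i^{aq}\le1+q/(i+q)$. For $\Pi_i=R_i\cdots R_{N-1}$, it follows that

$$\|\Pi_i\|_{aq}\le\exp\Big(\frac1a\sum_{r=i}^{N-1}\frac1{r+q}\Big)\le\Big(e\,\frac{N+q}{i+q}\Big)^{1/a}.$$

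This is at most $(Ck)^{1/a}$ for $i=0$, and at most $(eN/i)^{1/a}$ for $i\ge1$. Unrolling the definition of $R_i$ gives $T_N=t\Pi_0+\sum_{i=0}^{N-1}\Pi_i$. Since $\sum_{i=1}^N(N/i)^{1/a}\le Na/b$, we obtain

$$\|T_N\|_{aq}\le t(Ck)^{1/a}+CN.$$

By Markov's inequality, $T_N$ exceeds $(2m)^{2/(\chi a)}\|T_N\|_{aq}$ with probability at most $(2m)^{-k}$. The factor $(2m)^{2/(\chi a)}$ is bounded both by $(m^C)^{1/a}$ and by $C$. Outside this event, $T_N\le\tau$, and $T_1,\dots,T_N$ all belong to $U(A)$. ∎

**Lemma 5.2.** *Let $B\subseteq(t,n]$ with $|B|=k$. If $s$ is an integer with $s\ge Cm^2k^2$ and $(t/s)^b\ge40mk$, then*

$$\Pr\big[|D(B)\cap(s,n]|<k^2\big]\le\Big(\frac3{4m}\Big)^k.$$

*Proof.* Put $N=k^2$. Let $Y_w$ count the edges from $D(B)\cap(w,n]$ to $[w]$, and let $E_w$ be the event $|D(B)\cap(w,n]|<N$. Both are determined by $\mathcal F_w$. We have $Y_n=0$ and $E_{w-1}\subseteq E_w$. On $E_w$ we have $Y_w\le mN$.

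*One step.* Fix $w>s$, and condition on $\mathcal F_w$ with $E_w$ holding. Let $J$ of the $Y_w$ edges end at $w$, and put $x=Y_w/w\le1/10$. Expanding the exponentials and using Lemma 2.2(ii),

$$\mathbb EJ=\chi x,\qquad\mathbb E2^J\le\mathbb Ee^{Y_w\psi_w}\le\frac1{1-x}\le\frac{10}9,$$

$$\mathbb E[J(J-1)2^{J-2}]\le\mathbb E[Y_w^2\psi_w^2e^{Y_w\psi_w}]\le\frac{2x^2}{(1-x)^3}\le3x^2.$$

If $w\notin B$, then $Y_{w-1}-Y_w=(m-J)\mathbf 1\{J\ge1\}$. Let $\zeta\in[1/2,1)$ and $y=\zeta^{m-1}$. For $J\ge1$, the bound $1-\zeta^{J-1}\le(J-1)(1-y)$ gives

$$\begin{aligned}\zeta^{m-J}-1&=-(1-y)+\zeta^{m-J}(1-\zeta^{J-1})\\&\le(1-y)\big(-1+(J-1)2^{J-2}\big)\\&\le(1-y)\big(-J+J(J-1)2^{J-2}\big).\end{aligned}$$

The last expression vanishes at $J=0$. Hence, for $w\notin B$,

$$\mathbb E[\zeta^{Y_{w-1}}\mid\mathcal F_w]\le\big(ye^{-(1-y)\kappa_w}\big)^{Y_w/(m-1)},\qquad\kappa_w=\frac bw\Big(1-\frac{3mN}{\chi w}\Big)>0.\tag{4}$$

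For $w\in B$ we have $Y_{w-1}=Y_w+m-J$, so

$$\mathbb E[\zeta^{Y_{w-1}}\mid\mathcal F_w]\le\tfrac{10}9\,\zeta^m\,\zeta^{Y_w}.\tag{5}$$

*Iteration.* For $w\ge t$ set $\zeta_w=(2m)^{-1/m}\ge1/2$. Write $\zeta_w^{m-1}=1/(1+\rho_w)$, and continue the sequence downward by

$$\rho_{w-1}=\rho_w/(1+\kappa_w)\qquad(s<w\le t).$$

For these $w$ and $y=\zeta_{w-1}^{m-1}$,

$$y^{-1}e^{(1-y)\kappa_w}\ge1+\rho_{w-1}+\kappa_w\rho_{w-1}=1+\rho_w.$$

Consider $\mathbb E[\zeta_w^{Y_w}\mathbf 1_{E_w}]$ as $w$ decreases from $n$ to $s$. By (4), it does not increase when we pass a vertex outside $B$. By (5), it is multiplied by at most $5/(9m)$ when we pass a vertex of $B$. Thus

$$\mathbb E[\zeta_s^{Y_s}\mathbf 1_{E_s}]\le\Big(\frac5{9m}\Big)^k.$$

*Conclusion.* Using $\log(1+\kappa)\ge\kappa-\kappa^2/2$ and $s\ge Cm^2N$,

$$\sum_{w=s+1}^t\log(1+\kappa_w)\ge b\log\frac ts-\frac bs-\frac{3bmN}{\chi s}-\frac{b^2}{2s}\ge b\log\frac ts-\log2.$$

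Since $\rho_t\le2m$, we get $\rho_s\le4m(s/t)^b\le1/(10k)$. On $E_s$, therefore, $\zeta_s^{Y_s}\ge(1+\rho_s)^{-2N}\ge e^{-k/5}$. The lemma follows from $\frac59e^{1/5}<\frac34$. ∎

### 5.2 Density of BRACKETING

**Proposition 5.3.** *There is $C_3=C_3(\chi)$ such that, if $k\ge2/\chi$ and $m^{C_3}k\le n^\nu$, the output of BRACKETING with $h=1/m$ satisfies*

$$\Pr\big[\delta(\sigma)<(m^{C_3}k)^{-1/\alpha}\big]\le6m(5/6)^k.$$

*Proof.* By Lemma 2.1, $(H,Z')$ has the same law as $(H,Z)$. The output is a function of $(H,Z')$. To study its density, we may therefore replace $Z'$ by the true history.

Let $Q=m^{C_3}k/64$, $\beta=Q^{-1/b}$ and $\eta=Q^{-1/\alpha}=\beta Q^{-1/a}$. The hypothesis gives $Q^{2+1/b}\le n$, so $\beta n\ge Q^2$ and $\eta n\ge Q$. Put $d=\lfloor n/m\rfloor$, which is at least $(1-h)n/m$. For $1\le\ell<m$ define

$$A_\ell=\big[1,\lfloor\eta\ell d\rfloor\big],\quad B_\ell=(\ell d,(\ell+1)d],\quad s_\ell=\lfloor\beta\ell d\rfloor,\quad\tau_\ell=\lfloor e^{-6h}s_\ell\rfloor.$$

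Note that $\beta\ell d\ge Q^2/(2m)$ and $\eta\ell d\ge Q/(2m)$. Let $C$ be the larger of the constants in Lemmas 5.1 and 5.2. For $C_3$ large enough,

$$|A_\ell|(m^Ck)^{1/a}+Ck^2\le e^{-7h}\beta\ell d+Ck^2\le\tau_\ell,$$

$$(\ell d/s_\ell)^b\ge Q\ge40mk,\qquad s_\ell\ge\tau_\ell\ge\max(C,3)\,m^2k^2,\qquad|A_\ell|,|B_\ell|\ge10mk.$$

For a given $\ell$, call $i\in A_\ell$ *bad* if $|U(i)\cap[\tau_\ell]|<k$. Call $j\in B_\ell$ *bad* if $|D(j)\cap(s_\ell,n]|<k$. If $k$ given vertices of $A_\ell$ are all bad, their joint future has fewer than $k^2$ members in $[\tau_\ell]$. The analogous statement holds for $B_\ell$. By Lemmas 5.1 and 5.2, any $k$ given vertices of either set are all bad with probability at most $(3/(4m))^k$.

Let $M$ be the size of that set. Apply Markov's inequality to the number of its $k$-subsets consisting of bad vertices. The probability that at least $M/m$ vertices are bad is at most

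$$\Big(\frac3{4m}\Big)^k\binom Mk\Big/\binom{\lceil M/m\rceil}k\le\Big(\frac3{4m}\cdot\frac M{M/m-k}\Big)^k\le(5/6)^k.$$

By (1), we have $|Z_t-\log(t/n)|\le h$ at all the times $t=s_\ell$ and $t=\tau_\ell$, except with probability $4me^{-k}$. Together, these exceptional events have probability at most $6m(5/6)^k$.

Suppose none of them occurs. If $i\in A_\ell$ and $j\in B_\ell$ are not bad, then

$$Z_i^++4h\le Z_{\tau_\ell}+4h\le\log(s_\ell/n)-h\le Z_{s_\ell}<Z_j^-,$$

so $i<_\sigma j$. The sets $B_\ell$ are disjoint, and hence

$$K(\sigma)\ge(1-h)^2\sum_{\ell=1}^{m-1}d\lfloor\eta\ell d\rfloor\ge(1-h)^6\,\eta n^2/2.$$

Finally, $(1-h)^6\ge4^{-6/m}\ge64^{-1/\alpha}$. Thus $\delta(\sigma)\ge(64Q)^{-1/\alpha}$. ∎

### 5.3 Proofs of the achievability results

**Proof of the upper bound in Theorem 1.** Write $\Lambda=\varepsilon^{-\alpha}$, and let $C_4$ be large compared with $C_3$. Take the constant $C$ of the theorem large compared with both.

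If $\Lambda<m^{C_4}$, output a uniformly random total order. Its error is $1/2\le\exp(-m^{-C}\Lambda)$.

Otherwise run BRACKETING with $k=\lfloor\Lambda/m^{C_3}\rfloor$ and $h=1/m$. If the result has density below $\varepsilon$, replace it by any total order. The density constraint then holds on every input. Since $\Lambda\le n^\nu$, Proposition 5.3 shows that the replacement occurs with probability at most $6m(5/6)^k$.

A comparison made by BRACKETING can be wrong only if one of its two intervals misses the true value. By Theorem 3(b), the expected number of wrong comparisons is at most $8e^{-k/(2m)}\binom n2$. Using $1/\varepsilon\le\Lambda^{2/\chi}$ and $\Lambda\ge m^{C_4}$, we conclude that

$$1-\theta\le8\Lambda^{2/\chi}e^{-k/(2m)}+6m(5/6)^k\le e^{-k/(4m)}\le\exp(-m^{-C}\Lambda).$$

The running time was given in Methods. ∎

**Proof of Theorem 2(a).** With $k=\lceil4m\log n\rceil$, Theorem 3(b) shows that all $n$ intervals contain the true values, except with probability $4ne^{-k/(2m)}\le4/n$. In that case every comparison is correct. For $n\ge m^C$ the hypotheses of Proposition 5.3 hold, and $6m(5/6)^k\le1/n$. Outside this further event, the density is at least $(m^{C_3}k)^{-1/\alpha}\ge(m^C\log n)^{-1/\alpha}$. ∎
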